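# Fractional degrees of freedom for the sample mean under sublinear expectations with isotropic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seyoum recently proved exponential tail bounds for the distance from a sample mean to its expectation set $\Theta\subset\mathbb R^d$ under a sublinear expectation. We determine how the shape of $\Theta$ enters such bounds when the noise is isotropic. Let $d\ge2$, let $Z$ be a rotation-invariant sub-Gaussian vector with Cramér rate $I$, and let $0<t<\operatorname{ess\,sup}|Z|$. Put $D=1+tH\in(1,d]$, where $H$ is the essential supremum of the sum of the principal curvatures of the surface at distance $t$ from $\Theta$. We prove: (i) the tail bound $C(1+t\sqrt n)^{D-2}e^{-nI(t)}$ for independent vectors with expectation set $\Theta$ whose fluctuations are dominated by $Z$ in the convex order; (ii) optimality of the exponent $D$, at fixed $t$, for every compact convex $\Theta$, in the model generated by the shifts $\theta+Z$, $\theta\in\Theta$; (iii) the exact order of the tail in that model for balls, polytopes and a class of smooth bodies, for which a fractional power of $\log n$ appears; and (iv) a bound for unequal expectation sets, with an example in which reordering the vectors changes the power of $n$.

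## 1. Introduction

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^d$ under a regular sublinear expectation $\hat{\mathbb E}=\sup_{P\in\mathcal P}E_P$, with upper capacity $\hat V=\sup_{P\in\mathcal P}P$. Suppose for now that they share the expectation set $\Theta=\{E_P[X_i]:P\in\mathcal P\}$. Write $\bar X_n$ for their mean and $\rho_\Theta$ for the Euclidean distance to $\Theta$.

Li and Hu [13] bounded the second moment of $\rho_\Theta(\bar X_n)$. For bounded vectors, Seyoum [19] obtained exponential bounds on
$$p_n(t):=\hat V\big(\rho_\Theta(\bar X_n)>t\big),$$
with prefactors $2\cdot5^d$ and $d+1$. The upper bounds in [19] replace $\rho_\Theta$ by the norm of a martingale, as if $\Theta$ were a point. The multivariate lower bound [19, Remark 6.5] shifts a distribution on a ball over $\Theta$ and projects onto one normal, as if $\Theta$ were a half-space. Neither argument uses the shape of $\Theta$.

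Consider the model suggested by that remark, in which each $X_i$ is an uncertain point of $\Theta$ plus rotation-invariant noise with Cramér rate $I$. Even with exact classical tail estimates, the two arguments give only
$$c\,n^{-1/2}e^{-nI(t)}\le p_n(t)\le C\,n^{d/2-1}e^{-nI(t)}.\tag{1.1}$$
For Gaussian noise, these are the orders of chi-square tails with $1$ and with $d$ degrees of freedom. This paper asks how many degrees of freedom the distance to the expectation set actually has.

### 1.1. Main results

The answer is the number
$$D=D_t(\Theta)=1+t\operatorname*{ess\,sup}_{\{\rho_\Theta=t\}}\Delta\rho_\Theta ,$$
which is defined for every compact convex set and need not be an integer. It equals $d$ for a polytope and $1+(d-1)t/(t+r)$ for a ball of radius $r$.

Throughout, $d\ge2$, the noise $Z$ is rotation invariant and sub-Gaussian, and $0<t<\operatorname{ess\,sup}|Z|$. The *shift model* consists of independent vectors with $\hat{\mathbb E}[\varphi(X_i)]=\max_{\theta\in\Theta}E\varphi(\theta+Z)$.

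(i) *Concentration inequality* (Corollary 4.3). If the fluctuations of the $X_i$ are dominated by $Z$ in the sense of Definition 2.1, then for all $n$,
$$p_n(t)\le C\,(1+t\sqrt n)^{D-2}e^{-nI(t)}.$$
The constant does not depend on $\Theta$ or $n$, and is uniform over $t\le t_0$ for any $t_0<\operatorname{ess\,sup}|Z|$.

(ii) *Optimality* (Theorem 5.3). In the shift model, for every compact convex $\Theta$ and every fixed $t$,
$$p_n(t)=n^{D/2-1+o(1)}e^{-nI(t)}.$$
No regularity of $\Theta$ is assumed. The power of $n$ does not depend on the law of $Z$. Since $D>1$, the lower bound in (1.1) never has the right order.

(iii) *Exact order* (Theorem 6.1). In the same setting, the $o(1)$ can be replaced by constant factors for balls and polytopes. For a smooth, positively curved body such that $\Delta\rho_\Theta$ has only nondegenerate global maxima on $\{\rho_\Theta=t\}$, such as a noncircular ellipse,
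$$p_n(t)\asymp n^{D/2-1}(\log n)^{-(D-1)/2}e^{-nI(t)}.$$

(iv) *Unequal expectation sets* (Corollaries 4.2 and 6.3). The bound in (i) extends to unequal sets through the curvatures of their partial Minkowski averages. In an explicit shift model, reversing the order of the sets moves the tail from one end of (1.1) to the other.

The heuristic behind these results is as follows. Independence under $\hat{\mathbb E}$ allows the mean of each vector to depend on the past, so it can follow the point of $\Theta$ nearest to the running average. Tangential noise then pushes the sum outwards by an amount proportional to $\Delta\rho_\Theta/k$ at step $k$. The total gain is logarithmic in $n$, and it multiplies an exponential tail by a power of $n$.

### 1.2. Related work

The framework is due to Peng [15]. Rates in the law of large numbers appear in [5, 13], and scalar exponential inequalities in [21]. The large deviation results of Hu [9] and Gao and Xu [6] concern the exponential scale only. Pinelis [16] proved martingale inequalities with a prefactor free of the dimension. These apply after the reduction in [19], but they do not see $\Theta$ and do not in general have the rate $I$.

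Under a single probability measure, polynomial prefactors go back to Bahadur and Ranga Rao [2], with multivariate versions in [20, 11]. In Iltis [11], non-integer powers arise from the order of contact between the target set and a level set of the rate function. Here the whole surface $\{\rho_\Theta=t\}$ has the same rate, and the power varies continuously with its curvature. Anomalous exponents are also known for local probabilities of martingales with controlled variance [8, 1].

Several ingredients are borrowed. The divergence of a convex projection is the notion of degrees of freedom used by Meyer and Woodroofe [14], and Kato [12] related it to curvature. The test function $\cosh$ comes from [16], and the passage from convex test functions to tails goes back to Eaton [4]. Our lower bound uses the follow-the-leader rule, whose logarithmic regret on curved sets is studied in [10]. Lemma 5.1 is a version, for convex constraints, of the calculation of Grünwald and de Rooij [7] for misspecified plug-in codes. The averaging in Lemma 5.2 is in the spirit of Rissanen [17]. We know of no earlier result that identifies the prefactor of $p_n(t)$ in terms of $\Theta$.

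## 2. Preliminaries

We use the setting of [13, 19]. The space $\Omega$ is complete, separable and metric, and $\hat{\mathbb E}$ is a regular sublinear expectation on $C_{b.\mathrm{Lip}}(\Omega)$. By [3], $\hat{\mathbb E}=\sup_{P\in\mathcal P}E_P$ on $L^1(\Omega)$ for a convex, weakly compact family $\mathcal P$. Vectors $X_1,\dots,X_n\in L^2(\Omega;\mathbb R^d)$ are *independent* if
$$\hat{\mathbb E}[f(X_1,\dots,X_k)]=\hat{\mathbb E}\Big[\hat{\mathbb E}[f(x,X_k)]\big|_{x=(X_1,\dots,X_{k-1})}\Big]$$
for all $k\le n$ and all bounded Lipschitz $f$. By truncation, the identity extends to all Lipschitz $f$. The expectation set $\Theta_i$ is the compact convex set with support function $p\mapsto\hat{\mathbb E}[\langle p,X_i\rangle]$. It equals $\{E_P[X_i]:P\in\mathcal P\}$ by [13, Theorem 3.1]. We put
$$\Theta^{(k)}=\tfrac1k(\Theta_1+\dots+\Theta_k),\qquad p_n(t)=\hat V\big(\rho_{\Theta^{(n)}}(\bar X_n)>t\big).$$

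Fix $d\ge2$ and a rotation-invariant random vector $Z$ in $\mathbb R^d$ on an ordinary probability space. We assume that $Z$ is not a.s. zero and that $Ee^{a_0|Z|^2}<\infty$ for some $a_0>0$. Set
$$\psi(\mu)=\log Ee^{\mu\langle e_1,Z\rangle},\qquad t_\infty=\operatorname{ess\,sup}|Z|\in(0,\infty].$$
For $0<t<t_\infty$, define $\lambda=\lambda(t)$ by $\psi'(\lambda)=t$, and let $I(t)=\lambda t-\psi(\lambda)$. Then $I$ is smooth and $I'(t)=\lambda$. Since $\psi(0)=\psi'(0)=0$ and $\psi''>0$, for each $t_0<t_\infty$ we have
$$\lambda\asymp t,\qquad\psi(\lambda)\asymp t^2,\qquad 0<t\le t_0.\tag{2.1}$$
Here $\asymp$ means that the ratio lies between two positive constants.

**Definition 2.1** (Envelope and shift model). We call $Z$ an *envelope* for $X_1,\dots,X_n$ if
$$\hat{\mathbb E}[\varphi(X_i)]\le\max_{\theta\in\Theta_i}E\varphi(\theta+Z)\tag{2.2}$$
for every $i$ and every convex Lipschitz $\varphi$. Independent vectors form a *shift model* if equality holds in (2.2) for every Lipschitz $\varphi$.

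A shift model exists for any nonempty compact convex sets $\Theta_i$. Take the coordinates on $\Omega=(\mathbb R^d)^n$ and put $\hat{\mathbb E}[f]=f_0$, where $f_n=f$ and
$$f_{k-1}(x_1,\dots,x_{k-1})=\max_{\theta\in\Theta_k}Ef_k(x_1,\dots,x_{k-1},\theta+Z).$$
Independence holds by construction. Regularity and $X_i\in L^2$ follow from the moment bounds on $Z$ and Dini's theorem.

**Remark 2.2** (Scope of the envelope condition). Condition (2.2) holds if, under every $P\in\mathcal P$, the vector $X_i-E_P[X_i]$ is smaller than $Z$ in the convex order $\le_{cx}$. Vectors with $|X_i|\le M$ always have an envelope. Indeed, let $X_i'$ be an independent copy under $P$, and let $g$ and $G$ be independent standard normals in $\mathbb R$ and $\mathbb R^d$. Symmetrisation and Jensen's inequality give
$$X_i-E_P[X_i]\le_{cx}X_i-X_i'\le_{cx}\sqrt{\pi/2}\,g\,(X_i-X_i')\le_{cx}\sqrt{2\pi}\,M\,G.$$
This generic choice loses a constant in the exponential rate. Our bounds are most useful when $Z$ matches the actual noise.

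We next describe the geometry. Let $K$ be a nonempty closed convex set with nearest-point map $\Pi=\Pi_K$. This map is $1$-Lipschitz and is the gradient of the convex function $\frac12|x|^2-\frac12\rho_K(x)^2$. Where its derivative $A(x)$ exists, it is symmetric and $0\le A(x)\le\mathrm{Id}$. For $x\notin K$, put $\nu(x)=\nabla\rho_K(x)=(x-\Pi x)/\rho_K(x)$. Then $A(x)\nu(x)=0$, and
$$\mathrm{df}(x):=d-\operatorname{tr}A(x)=1+\rho_K(x)\Delta\rho_K(x)\in[1,d].\tag{2.3}$$
For compact $K$, the set $\Sigma_t=\{\rho_K=t\}$ is the boundary of the convex body $K+tB$, where $B$ is the closed unit ball. We write $\mathsf s$ for surface measure. On $\Sigma_t$, the Laplacian $\Delta\rho_K$ is the sum of the principal curvatures.

**Lemma 2.3** (Normal rays). *Let $K$ be compact and convex, let $y\in\Sigma_t$, and let $x=\Pi y+s\nu(y)$ with $s>0$. Then $\Pi$ is differentiable at $x$ if and only if it is differentiable at $y$. In that case*
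$$\Delta\rho_K(x)\le\frac{\mathrm{df}(y)-1}{\min(s,t)}.$$

*Proof.* For $a>0$, define $J_az=\Pi z+a(z-\Pi z)$. This map is Lipschitz, satisfies $\Pi\circ J_a=\Pi$, and has inverse $J_{1/a}$. Take $a=s/t$, so that $x=J_ay$.

If $A=A(y)$ exists, then $J_a$ has the invertible derivative $A+a(\mathrm{Id}-A)$ at $y$. Its Lipschitz inverse is therefore differentiable at $x$. From $\Pi=\Pi\circ J_{1/a}$ we get $A(x)=A(A+a(\mathrm{Id}-A))^{-1}$. The converse implication is symmetric.

Each eigenvalue $b\in[0,1]$ of $\mathrm{Id}-A(y)$ on $\nu(y)^\perp$ thus becomes the eigenvalue $ab/(1-b+ab)\le\max(1,a)\,b$ of $\mathrm{Id}-A(x)$. Sum over the eigenvalues and use (2.3). ∎

The map $(y,s)\mapsto\Pi y+s\nu(y)$ is a locally bi-Lipschitz bijection from $\Sigma_t\times(0,\infty)$ onto $\mathbb R^d\setminus K$. Hence a union of normal rays is Lebesgue null exactly when its trace on $\Sigma_t$ is $\mathsf s$-null. By Rademacher's theorem and Lemma 2.3, $\mathrm{df}$ is defined $\mathsf s$-a.e. on every $\Sigma_t$.

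**Definition 2.4** (Degrees of freedom). For compact convex $K$ and $t>0$, let $D_t(K)$ be the $\mathsf s$-essential supremum of $\mathrm{df}$ on $\Sigma_t$.

Lemma 2.3 and the scaling $\rho_{kK}(x)=k\rho_K(x/k)$ give, for $k\geq1$,
$$\Delta\rho_{kK}\le\frac{D_t(K)-1}{\min(\rho_{kK},\,kt)}\qquad\text{a.e. outside }kK.\tag{2.4}$$

**Remark 2.5** (Values of $D_t$). For a polytope, $\Pi$ is constant on an open cone at each vertex, so $D_t=d$. For a body with $C^2$ boundary and principal curvatures $\kappa_j$,
$$D_t(K)=1+\max_{\partial K}\sum_{j=1}^{d-1}\frac{t\kappa_j}{1+t\kappa_j}.$$
Among all compact convex sets of mean width $w$, the ball has the fewest degrees of freedom:
$$D_t(K)\ge1+\frac{(d-1)t}{t+w/2}>1.\tag{2.5}$$
To see this, note that $\nu:\Sigma_t\to S^{d-1}$ is Lipschitz and onto. By the arithmetic–geometric mean inequality, its Jacobian is a.e. at most $\big((D_t-1)/((d-1)t)\big)^{d-1}$. Now combine the area formula with the classical inequality between surface area and mean width [18, Chapter 7], which here reads $\mathsf s(\Sigma_t)\le\mathsf s(S^{d-1})(t+w/2)^{d-1}$.

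## 3. Reduction to a controlled walk

In this section and the next, $0<t\le t_0<t_\infty$. Constants $c,C>0$ depend only on $t_0$ and on the law of $Z$ (hence on $d$), unless stated otherwise.

Let $Z_1,Z_2,\dots$ be i.i.d. copies of $Z$, with natural filtration $(\mathcal F_k)$ and partial sums $T_k$. From now on, $P$ and $E$ refer to this sequence. A *strategy* is a sequence of $\mathcal F_{k-1}$-measurable vectors $\theta_k\in\Theta_k$. It defines the walk
$$S_k=\sum_{i\le k}(\theta_i+Z_i),\qquad\bar S_k=S_k/k.$$

**Lemma 3.1** (Reduction). *Let $X_1,\dots,X_n$ be independent.*

*(a) If $Z$ is an envelope and $\varphi$ is convex and Lipschitz, then $\hat{\mathbb E}[\varphi(n\bar X_n)]\le E\varphi(S_n)$ for some strategy.*

*(b) In a shift model, $\hat V(\bar X_n\in O)\ge P(\bar S_n\in O)$ for every open set $O$ and every strategy.*

*Proof.* Given a Lipschitz $\varphi$, set $v_n=\varphi$ and $v_{k-1}(x)=\max_{\theta\in\Theta_k}Ev_k(x+\theta+Z)$. These functions are Lipschitz, and they are convex if $\varphi$ is. The process $v_k(S_k)$ is a supermartingale for every strategy, and a martingale for a Borel choice of maximisers. Thus $v_0(0)$ is the maximum of $E\varphi(S_n)$ over strategies.

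(a) Independence and (2.2) give
$$\hat{\mathbb E}[v_k(X_1+\dots+X_k)]\le\hat{\mathbb E}[v_{k-1}(X_1+\dots+X_{k-1})].$$
Iterating, $\hat{\mathbb E}[\varphi(n\bar X_n)]\le v_0(0)$.

(b) In a shift model these inequalities are equalities for every Lipschitz $\varphi$. Apply this to nonnegative Lipschitz functions increasing to the indicator of $nO$. ∎

Rotation invariance allows a bound on the Laplacian to control a whole step of the walk. This is why no smoothness of $\Theta$ will be needed.

**Lemma 3.2** (Spherical means). *Let $\mu>0$. Let $F\ge0$ have a locally Lipschitz gradient, and let $G>0$ be such that $\log G$ is $\mu$-Lipschitz. If $\Delta F\le\mu^2F+G$ a.e., then for every $x$,*
$$EF(x+Z)\le e^{\psi(\mu)}F(x)+G(x)\,E\big[|Z|^2e^{2\mu|Z|}\big].$$

*Proof.* Let $f(r)$ and $\Phi(r)$ be the averages of $F(x+z)$ and $e^{\mu\langle e_1,z\rangle}$ over $|z|=r$. Define the positive Volterra operator
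$$\mathcal Lu(r)=\int_0^rs^{1-d}\int_0^sq^{d-1}u(q)\,dq\,ds.$$
Fix $r_0$ and put $\gamma=G(x)e^{\mu r_0}/\mu^2$. On $[0,r_0]$, the divergence theorem gives
$$f+\gamma\le F(x)+\gamma+\mu^2\mathcal L(f+\gamma),\qquad\Phi=1+\mu^2\mathcal L\Phi.$$
Iterating the inequality yields $f+\gamma\le(F(x)+\gamma)\Phi$. Since $\Phi(r)-1\le\cosh(\mu r)-1\le\mu^2r^2e^{\mu r}$, we obtain
$$f(r_0)\le F(x)\Phi(r_0)+G(x)r_0^2e^{2\mu r_0}.$$
Integrate over the law of $r_0=|Z|$, using $E\Phi(|Z|)=e^{\psi(\mu)}$. ∎

We will also need to restrict the direction of the deviation. A *cap of radius* $\varepsilon\in(0,1]$ is a set $U=\{u\in S^{d-1}:|u-u_0|\le\varepsilon\}$ with $|u_0|=1$. We also allow $U=S^{d-1}$, and then put $\varepsilon=1$. Let
$$N=N_U=\{w:\langle u,w\rangle\le0\text{ for all }u\in U\}.$$
The cone generated by $U$ is closed and convex, so it is the polar of $N$. Consequently $\rho_N(x)=\max_{u\in U}\langle u,x\rangle^+$. For the whole sphere, $N=\{0\}$ and $\rho_N(x)=|x|$.

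**Lemma 3.3** (A rough moment bound). *For $0\le\mu\le\lambda$ and $k\ge0$,*
$$Ee^{\mu\rho_N(T_k)}\le C(1+\varepsilon^2kt^2)^d\,e^{k\psi(\mu)}.$$

*Proof.* Let $\gamma=(1+kt^2)^{-1/2}$, and let $U'$ be the $\gamma$-neighbourhood of $U$ in the sphere. The cap of radius $\gamma$ about $u$ has area $\mathsf s_\gamma\asymp\gamma^{d-1}$. Its barycentre is $c_\gamma u$, with $1-\gamma^2/2\le c_\gamma\le1$. By Jensen's inequality on this cap,
$$\max_{u\in U}e^{\mu\langle u,T_k\rangle}\le\mathsf s_\gamma^{-1}\int_{U'}e^{\mu\langle v,T_k\rangle/c_\gamma}\,\mathsf s(dv).$$
The right side has expectation at most $C(1+\varepsilon/\gamma)^{d-1}e^{k\psi(\mu/c_\gamma)}$. Moreover, $k\psi(\mu/c_\gamma)-k\psi(\mu)\le Ck\mu^2\gamma^2\le C$. Taking the positive part in $\rho_N$ adds at most $1\le e^{k\psi(\mu)}$. ∎

**Lemma 3.4** (Scalar tails). *Let $W_j=\langle e_1,T_j\rangle$.*

*(a) For all $j\ge1$ and $z\in\mathbb R$, $P(W_j>z)\le C(jt^2)^{-1/2}e^{j\psi(\lambda)-\lambda z}$.*

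*(b) For each compact interval in $(0,t_\infty)$ there is $c>0$ such that, for all large $j$ and all $s$ in the interval, $P(W_j>js)\ge cj^{-1/2}e^{-jI(s)}$.*

*Proof.* This is the tilting argument of [2]. Under the tilt by $\lambda$,
$$P(W_j>z)=e^{j\psi(\lambda)-\lambda z}\,\tilde E\big[e^{-\lambda(W_j-z)};W_j>z\big].$$
The tilted summands have variances bounded away from zero and bounded third absolute moments. By the Berry–Esseen theorem, every interval of length $1/\lambda$ has tilted probability at most $C/(\lambda\sqrt j)$. Summing over consecutive intervals proves (a).

For (b), tilt by $\lambda(s)$. The same theorem shows that $(js,js+L]$ has tilted probability at least $cj^{-1/2}$ when $L$ is a large constant and $j$ is large. ∎

## 4. Concentration via curvature bounds

All our upper bounds follow from the next theorem.

**Theorem 4.1** (Curvature principle). *Let $X_1,\dots,X_n$ be independent with envelope $Z$, and let $0<t\le t_0$. Take $U,\varepsilon,N$ as above and put $K_k=\Theta_1+\dots+\Theta_k+N$. Suppose that numbers $\delta_k\in[0,d-1]$ satisfy*
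$$\Delta\rho_{K_k}\le\frac{\delta_k}{\min(\rho_{K_k},\,kt)}\quad\text{a.e. outside }K_k,\qquad1\le k<n.\tag{4.1}$$
*Then*
$$\hat V\big(\rho_{K_n}(n\bar X_n)>nt\big)\le\frac{C\,\Gamma_n}{1+t\sqrt n}\,e^{-nI(t)},\qquad\Gamma_n=\exp\Big(\sum_{(\varepsilon t)^{-2}\le k<n}\frac{\delta_k}{2k}\Big).$$

*Proof.* Write $\tau_k=kt^2$ and $k_0=\lceil(\varepsilon t)^{-2}\rceil$. If $\tau_n\le\max(1,t_0^2)$, the claim is trivial by (2.1). We may therefore assume that $\tau_n\ge1$ and $n\ge2$.

Fix a strategy and let $R_k=\rho_{K_k}(S_k)$, with $K_0=N$. Since $K_k+\theta_{k+1}\subset K_{k+1}$,
$$R_l\le\rho_{K_k}(S_k+T_l-T_k),\qquad0\le k\le l\le n.\tag{4.2}$$
In particular $R_k\le\rho_N(T_k)$, so Lemma 3.3 applies to $R_k$.

*Step 1: the exponential moment.* We show that
$$Ee^{\lambda R_k}\le C\,\Gamma_k\,e^{k\psi(\lambda)},\qquad k\le n.\tag{4.3}$$
For $k\le k_0$ this follows from Lemma 3.3. Let $k_0\le k<n$, so that $\tau_k\ge1$. With $b=\max_{[0,\lambda(t_0)]}\psi''$, set
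$$\beta_k=\tfrac12\tau_k^{-1/3},\qquad r_k=(1-\beta_k)kt,\qquad a_k=\frac{\beta_kt}{b},\qquad\mu_k=\lambda+\frac{\delta_k}{2r_k}.$$
Then $0\le a_k\le\lambda\le\mu_k\le\lambda+dt$. Writing $\rho=\rho_{K_k}$, define
$$F_k=\cosh(\lambda\rho),\qquad G_k=d\lambda^2\exp\big(a_kr_k+(\lambda-a_k)\rho\big).$$
As $F_k$ is a smooth function of $\rho^2$, its gradient is locally Lipschitz. Its Laplacian vanishes a.e. on $K_k$. Almost everywhere outside $K_k$,
$$\Delta F_k=\lambda^2\cosh(\lambda\rho)+\lambda\sinh(\lambda\rho)\,\Delta\rho.$$
Where $\rho\ge r_k$, assumption (4.1) bounds this by $(\lambda^2+\lambda\delta_k/r_k)F_k\le\mu_k^2F_k$. Where $\rho<r_k$, the inequalities $\sinh x\le x\cosh x$ and $\rho\Delta\rho\le d-1$ bound it by $d\lambda^2F_k\le G_k$. Hence Lemma 3.2 and (4.2) give
$$E\cosh(\lambda R_{k+1})\le e^{\psi(\mu_k)}E\cosh(\lambda R_k)+C\,EG_k(S_k).\tag{4.4}$$

By Taylor's formula,
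$$\psi(\mu_k)-\psi(\lambda)\le\frac{t\delta_k}{2r_k}+\frac C{(kt)^2}\le\frac{\delta_k}{2k}+Ct^2\tau_k^{-4/3}.$$
Also $\psi(\lambda-a_k)\le\psi(\lambda)-a_kt+ba_k^2/2$. Lemma 3.3 with $\mu=\lambda-a_k$ therefore gives
$$e^{-k\psi(\lambda)}EG_k(S_k)\le Ct^2\tau_k^d\,e^{-\beta_k^2\tau_k/(2b)}\le Ct^2\tau_k^{-4/3}.$$
Thus $w_k=e^{-k\psi(\lambda)}E\cosh(\lambda R_k)$ satisfies, by (4.4),
$$w_{k+1}\le\exp\Big(\frac{\delta_k}{2k}+Ct^2\tau_k^{-4/3}\Big)w_k+Ct^2\tau_k^{-4/3}.$$
Since $w_{k_0}\le C$ and $\sum_{k\ge k_0}t^2\tau_k^{-4/3}\le t_0^2+3$, this proves (4.3).

*Step 2: the tail of the walk.* We show that
$$P(R_n>z)\le C\,\Gamma_n\,\tau_n^{-1/2}e^{n\psi(\lambda)-\lambda z},\qquad z\in\mathbb R.\tag{4.5}$$
Let $m=\lceil n/2\rceil$ and $j=n-m\in[n/3,n/2]$. By (2.1), we can fix $\alpha>0$ such that $\alpha\lambda t\le\psi(\lambda)/4$ for all $t\le t_0$. For a large constant $L$, put
$$\mathcal A_1=\{R_k<\alpha nt\text{ for some }m\le k<n\},\qquad\mathcal A_2=\Big\{\sum_{k\le n}|Z_k|^2>Ln\Big\}.$$

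On $\mathcal A_1$, condition on $\mathcal F_k$ at the first such index $k$. By (4.2), $R_n\le\alpha nt+|T_n-T_k|$. Lemma 3.3 for the whole sphere and (2.1) give
$$E[e^{\lambda R_n};\mathcal A_1]\le C\tau_n^d\,e^{3n\psi(\lambda)/4}\le C\tau_n^{-1/2}e^{n\psi(\lambda)}.$$
Next, $R_n\le\sum_k|Z_k|$, so for $L$ large enough,
$$E[e^{\lambda R_n};\mathcal A_2]\le\Big(e^{-a_0L/2}\,Ee^{\lambda(t_0)|Z|+a_0|Z|^2/2}\Big)^n\le e^{-n}\le C\tau_n^{-1/2}.$$
By Markov's inequality, each of these events contributes at most the right side of (4.5).

Let $\nu_k=\nabla\rho_{K_k}(S_k)$, with $\nu_k=e_1$ if $R_k=0$. When $R_k>0$, (4.2) gives
$$R_{k+1}\le|R_k\nu_k+Z_{k+1}|\le R_k+\langle\nu_k,Z_{k+1}\rangle+\frac{|Z_{k+1}|^2}{2R_k}.$$
Outside $\mathcal A_1\cup\mathcal A_2$ we therefore have
$$R_n\le R_m+W+\frac L{2\alpha t},\qquad W=\sum_{k=m}^{n-1}\langle\nu_k,Z_{k+1}\rangle.$$
By rotation invariance, $W$ has the law of $W_j$ and is independent of $\mathcal F_m$. Lemma 3.4(a) and $\lambda/t\le C$ bound the remaining probability by $C\tau_n^{-1/2}e^{j\psi(\lambda)-\lambda z}Ee^{\lambda R_m}$. Now (4.5) follows from (4.3).

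*Step 3: the capacity.* The function $\varphi=(1+\lambda(\rho_{K_n}-nt))^+$ is convex and Lipschitz, and it dominates the indicator of $\{\rho_{K_n}>nt\}$. For the strategy given by Lemma 3.1(a),
$$\hat V\big(\rho_{K_n}(n\bar X_n)>nt\big)\le E\varphi(S_n)=\lambda\int_{nt-1/\lambda}^\infty P(R_n>z)\,dz\le C\,\Gamma_n\tau_n^{-1/2}e^{-nI(t)}.\qquad∎$$

**Corollary 4.2** (Unequal expectation sets). *Let $X_1,\dots,X_n$ be independent with envelope $Z$. For $0<t\le t_0$,*
$$p_n(t)\le\frac C{1+t\sqrt n}\exp\Big(\sum_{t^{-2}\le k<n}\frac{D_t(\Theta^{(k)})-1}{2k}\Big)e^{-nI(t)}.$$

*Proof.* Take $U=S^{d-1}$. Then $K_k=k\Theta^{(k)}$, and (4.1) follows from (2.4). ∎

**Corollary 4.3** (Fractional chi-square bound). *If in addition $\Theta_i=\Theta$ for all $i$, then for all $n\ge1$ and $0<t\le t_0$,*
$$p_n(t)\le C\,(1+t\sqrt n)^{D_t(\Theta)-2}e^{-nI(t)}.$$

*Proof.* Use $\sum_{t^{-2}\le k<n}1/k\le1+2\log(1+t\sqrt n)$ in Corollary 4.2. ∎

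For $Z\sim N(0,\sigma^2\mathrm{Id})$, the right side is comparable to $P(\chi^2_D>nt^2/\sigma^2)$ with $D=D_t(\Theta)$.

## 5. Optimality of the exponent

We now consider the shift model with $\Theta_i=\Theta$ for all $i$, and fix $t\in(0,t_\infty)$. The symbols $\rho,\Pi,A,\nu,\mathrm{df}$ refer to $\Theta$, and we write $\Sigma=\Sigma_t$ and $D=D_t(\Theta)$.

Fix $y_0\in\Sigma$ and $\eta\in(0,t)$ with $t+3\eta<t_\infty$. Let $m=\lfloor n/2\rfloor$, and let $1\le\ell\le m$ be an integer. Constants may now depend also on $\Theta,t,y_0,\eta$, but not on $n$ or $\ell$. We use the strategy
$$\theta_{k+1}=\begin{cases}\Pi\bar S_k,&\ell\le k<m\text{ and }|\bar S_k-y_0|\le2\eta,\\ \Pi y_0,&\text{for all other }k<m,\\ \Pi\bar S_m,&k\ge m.\end{cases}\tag{5.1}$$
The plan is to compute the entropy needed to steer this walk towards a target $y$, and then to add up the contributions of all targets in
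$$\Sigma'=\{y\in\Sigma:|y-y_0|\le\eta\ell^{-1/2}\}.$$
The strategy does not depend on $y$, which is what allows the contributions to be added.

For $t\le|z|\le t+3\eta$, tilt the law of $Z$ exponentially by the vector $\lambda(|z|)z/|z|$. The tilted law has mean $z$, relative entropy $I(|z|)$, and a fourth moment bounded uniformly in $z$. Its covariance $\mathsf C(z)$ is the Hessian of $p\mapsto\psi(|p|)$ at the tilting vector. In particular, $\mathsf C$ is smooth and
$$\mathsf C(z)=\frac{|z|}{\lambda(|z|)}\,\mathrm{Id}\quad\text{on }z^\perp.\tag{5.2}$$

For $y\in\Sigma'$ and $k\le m$, we have $t\le|y-\theta_k|\le t+3\eta$. Let $Q_y$ be the probability on $\mathcal F_m$ under which $Z_k$, given $\mathcal F_{k-1}$, has the tilted law with mean $y-\theta_k$. Then $S_k-ky$ is a $Q_y$-martingale. By Burkholder's inequality, $h_k=\bar S_k-y$ satisfies
$$E_{Q_y}h_k=0,\qquad E_{Q_y}|h_k|^4\le Ck^{-2},\qquad 1\le k\le m.\tag{5.3}$$
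By the chain rule, the relative entropy of $Q_y$ with respect to $P$ on $\mathcal F_m$ is $mI(t)+\mathcal E(y)$, where
$$\mathcal E(y)=\sum_{k=0}^{m-1}E_{Q_y}\big[I(|y-\theta_{k+1}|)-I(t)\big].$$

**Lemma 5.1** (Excess entropy).

*(a) If $\ell=1$ and $\Pi$ is differentiable at $y\in\Sigma'$, then $\mathcal E(y)/\log n\to(d-\mathrm{df}(y))/2$.*

*(b) If $\Pi$ is $C^2$ on a neighbourhood of $y_0+2\eta B$, then for all $y\in\Sigma'$,*
$$\mathcal E(y)\le\tfrac12(d-\mathrm{df}(y))\log(n/\ell)+C.$$

*Proof.* The function $g(x)=\frac12|x|^2-\frac12\rho(x)^2=\langle x,\Pi x\rangle-\frac12|\Pi x|^2$ has gradient $\Pi$. Hence
$$\begin{aligned}|y-\Pi(y+h)|^2-t^2&=2\big[g(y)-g(y+h)+\langle\Pi(y+h),h\rangle\big]\\&=2\int_0^1\langle\Pi(y+h)-\Pi(y+sh),h\rangle\,ds.\end{aligned}$$
This quantity lies in $[0,|h|^2]$ and equals $\langle A(y)h,h\rangle+o(|h|^2)$. Moreover,
$$I\big(\sqrt{t^2+v}\big)-I(t)=\frac{\lambda v}{2t}+O(v^2).$$
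It follows that the terms of $\mathcal E(y)$ with $k<\ell$ sum to at most $C\ell|y-y_0|^2\le C$.

For $\ell\le k<m$, we have $\theta_{k+1}=\Pi(y+h_k)$ whenever $|h_k|\le\eta$. Therefore
$$I(|y-\theta_{k+1}|)-I(t)=\frac\lambda{2t}\langle A(y)h_k,h_k\rangle+\omega_y(h_k)|h_k|^2,\tag{5.4}$$
where $\omega_y$ is bounded and $\omega_y(h)\to0$ as $h\to0$. In case (b), $|\omega_y(h)|\le C|h|$ uniformly in $y$.

We next compute the covariance of $h_k$. For $i\le\ell$ we have $|\theta_i-\Pi y|\le\eta\ell^{-1/2}$. For $\ell<i\le m$ we have $|\theta_i-\Pi y|\le|h_{i-1}|$; in the second case of (5.1), this holds because $|h_{i-1}|>\eta\ge|y-y_0|$. Thus $E_{Q_y}|\theta_i-\Pi y|\le Ci^{-1/2}$ for all $i\le m$, and
$$E_{Q_y}[h_kh_k^{\mathsf T}]=\frac1{k^2}\sum_{i\le k}E_{Q_y}\mathsf C(y-\theta_i)=\frac{\mathsf C(t\nu(y))}k+O(k^{-3/2}).$$
Since $A(y)\nu(y)=0$, (5.2) gives $\operatorname{tr}\big(A(y)\mathsf C(t\nu(y))\big)=(t/\lambda)\operatorname{tr}A(y)$. By (5.3) and the Cauchy–Schwarz inequality, the expectation of (5.4) is
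$$\frac{\operatorname{tr}A(y)}{2k}+O(k^{-3/2})+O\Big(k^{-1}\big(E_{Q_y}\omega_y(h_k)^2\big)^{1/2}\Big).$$
In case (a), the law of $h_k$ does not depend on $n$ and $h_k\to0$ in probability, so the last term is $o(1/k)$. In case (b), it is $O(k^{-3/2})$. Sum over $\ell\le k<m$ and use (2.3). ∎

**Lemma 5.2** (Averaging over targets). *For all large $n$,*
$$p_n(t)\ge c\,n^{d/2-1}e^{-nI(t)}\Big(\int_{\Sigma'}e^{-\mathcal E(y)}\,\mathsf s(dy)-Ce^{-cn}\Big).$$

*Proof.* Put
$$\xi=\rho(\bar S_m)-t,\qquad b=\tfrac12\max_{|s-t|\le\eta}I''(s),\qquad\Psi=e^{\lambda m\xi-(b+1)m\xi^2}.$$
Let $y\in\Sigma'$. Since $\rho$ is convex and $1$-Lipschitz, $\langle\nu(y),h_m\rangle\le\xi$ and $|\xi|\le|h_m|$. A change of measure, Jensen's inequality and (5.3) give
$$\begin{aligned}E\big[\Psi e^{-m|\bar S_m-y|^2}\big]&\ge\exp\Big(E_{Q_y}\big[\lambda m\langle\nu(y),h_m\rangle-(b+2)m|h_m|^2\big]-mI(t)-\mathcal E(y)\Big)\\&\ge c\,e^{-mI(t)-\mathcal E(y)}.\end{aligned}$$
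Surface area is monotone under inclusion of convex bodies, so the part of $\Sigma$ in any ball of radius $r$ has area at most $Cr^{d-1}$. Hence $\int_\Sigma e^{-m|x-y|^2}\mathsf s(dy)\le Cm^{-(d-1)/2}$ for every $x$. Integrating over $y\in\Sigma'$, we obtain
$$E\Psi\ge c\,m^{(d-1)/2}e^{-mI(t)}\int_{\Sigma'}e^{-\mathcal E(y)}\,\mathsf s(dy).\tag{5.5}$$
Since $m\rho(\bar S_m)\le|T_m|$, Lemma 3.3 gives
$$E[\Psi;|\xi|>\eta]\le e^{-m\eta^2}Ee^{\lambda m\xi}\le Cm^de^{-m\eta^2-mI(t)}.\tag{5.6}$$

Now suppose that $|\xi|\le\eta$, so that $\bar S_m\notin\Theta$. Put $u=\nu(\bar S_m)$ and $j=n-m\ge m$. By (5.1),
$$n\rho(\bar S_n)\ge\langle u,S_n-n\Pi\bar S_m\rangle=m(t+\xi)+\langle u,T_n-T_m\rangle.$$
Apply Lemma 3.4(b) with $s=t-m\xi/j$. Since $jI(s)\le jI(t)-\lambda m\xi+bm\xi^2$,
$$P\big(\rho(\bar S_n)>t\mid\mathcal F_m\big)\ge c\,n^{-1/2}e^{-jI(t)}\,\Psi\qquad\text{on }\{|\xi|\le\eta\}.$$
Take expectations and use (5.5), (5.6) and Lemma 3.1(b). ∎

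**Theorem 5.3** (Sharpness for every expectation set). *Let $\Theta\subset\mathbb R^d$ be nonempty, compact and convex, and let $0<t<t_\infty$. In the shift model with $\Theta_i=\Theta$,*
$$\lim_{n\to\infty}\frac{\log p_n(t)+nI(t)}{\log n}=\frac{D_t(\Theta)}2-1.$$

*Proof.* The upper bound is Corollary 4.3. For the lower bound, fix $\gamma>0$. The set $\mathcal G=\{y\in\Sigma:\mathrm{df}(y)>D-\gamma\}$ has positive area. Take $\ell=1$. By compactness of $\Sigma$, we can choose $y_0$ so that $\mathsf s(\mathcal G\cap\Sigma')>0$.

By Lemma 5.1(a), $n^{(d-D+\gamma)/2}e^{-\mathcal E(y)}\to\infty$ for every $y\in\mathcal G\cap\Sigma'$. Fatou's lemma then gives
$$\int_{\Sigma'}e^{-\mathcal E(y)}\,\mathsf s(dy)\ge n^{-(d-D+\gamma)/2}$$
for large $n$. Lemma 5.2 yields $p_n(t)\ge c\,n^{(D-\gamma)/2-1}e^{-nI(t)}$ for large $n$. Let $\gamma\downarrow0$. ∎

## 6. The exact order (up to constants)

The factor $n^{o(1)}$ in Theorem 5.3 cannot always be replaced by a constant. It reflects how sharply the curvature peaks.

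**Theorem 6.1** (Exact order). *Consider the setting of Theorem 5.3, and let $n\to\infty$.*

*(a) Suppose that $\Pi$ is $C^2$ near some $y_0\in\Sigma$, and that $\mathrm{df}=D$ on a neighbourhood of $y_0$ in $\Sigma$. This holds for balls and polytopes. Then*
$$p_n(t)\asymp n^{D/2-1}e^{-nI(t)}.$$

*(b) Suppose that $\Theta$ has a $C^3$ boundary with positive principal curvatures. Suppose also that $D-\mathrm{df}(y)\asymp\operatorname{dist}(y,Y)^q$ on $\Sigma$, for a finite nonempty set $Y\subset\Sigma$ and some $q>0$. Then*
$$p_n(t)\asymp n^{D/2-1}(\log n)^{-(D-1)/q}e^{-nI(t)}.$$

*Proof.* (a) The upper bound is Corollary 4.3. The lower bound follows from Lemmas 5.1(b) and 5.2 with $\ell=1$ and $\eta$ small.

(b) Here $\Pi$ is $C^2$ outside $\Theta$, and $\nu:\Sigma\to S^{d-1}$ is a diffeomorphism. Put $\varepsilon=(\log n)^{-1/q}$.

For the lower bound, take $y_0\in Y$, $\eta$ small and $\ell=\lceil\varepsilon^{-2}\rceil$. Then $\mathsf s(\Sigma')\ge c\ell^{-(d-1)/2}$, and $\mathrm{df}\ge D-C/\log n$ on $\Sigma'$. By Lemma 5.1(b),
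$$\int_{\Sigma'}e^{-\mathcal E(y)}\,\mathsf s(dy)\ge c\,\ell^{-(d-1)/2}(n/\ell)^{-(d-D)/2}=c\,n^{-(d-D)/2}\ell^{-(D-1)/2}.$$
Lemma 5.2 gives the claim.

For the upper bound, cover $S^{d-1}$ by caps $U$ of radius $\varepsilon$ with $\varepsilon$-separated centres. Put
$$K_U=\Theta+N_U,\qquad\delta_U=\max\{\mathrm{df}(y)-1:y\in\Sigma,\ \nu(y)\in U\}.$$
If $x\notin\Theta$ and $\nu(x)\in U$, then $K_U$ lies in the half-space $\{z:\langle\nu(x),z-\Pi x\rangle\le0\}$, so $\rho_{K_U}(x)\ge\rho(x)$. Therefore
$$p_n(t)\le\sum_U\hat V\big(\rho_{K_U}(\bar X_n)>t\big).\tag{6.1}$$

We check (4.1) for each cap. Let $x\notin K_U$ be a point where $\Pi_{K_U}$ is differentiable. Write $x=\theta+w+su$, where $\theta\in\Theta$, $w\in N_U$, $\theta+w=\Pi_{K_U}x$ and $|u|=1$. The normal $u$ is polar to $N_U$, so $u\in U$.

Since $\Theta+w\subset K_U$, we have $\rho_{K_U}\le\rho(\cdot-w)$ everywhere. At $x$, both sides equal $s$, and $\Pi(x-w)=\theta$. Comparing second derivatives at $x$ and using Lemma 2.3,
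$$\Delta\rho_{K_U}(x)\le\Delta\rho(\theta+su)\le\frac{\delta_U}{\min(s,t)}.$$
As $k\Theta+N_U=kK_U$, scaling gives (4.1) with $\delta_k=\delta_U$. For large $n$, Theorem 4.1 and (6.1) now yield
$$p_n(t)\le Cn^{-1/2}e^{-nI(t)}\sum_U(n\varepsilon^2)^{\delta_U/2}.$$

For each integer $i\ge0$, at most $C(i+1)^{d-1}$ caps have distance from $\nu(Y)$ in $[i\varepsilon,(i+1)\varepsilon)$. Each of them has $\delta_U\le D-1-ci^q/\log n$. Since $\log(n\varepsilon^2)\ge\frac12\log n$ for large $n$,
$$\sum_U(n\varepsilon^2)^{\delta_U/2}\le C(n\varepsilon^2)^{(D-1)/2}\sum_{i\ge0}(i+1)^{d-1}e^{-ci^q/4}\le C(n\varepsilon^2)^{(D-1)/2}.$$
This is the required bound. ∎

**Remark 6.2** (Ellipses). Nondegenerate maxima correspond to $q=2$. For a filled ellipse with semi-axes $a>b>0$, the radius of curvature has a nondegenerate minimum $b^2/a$ at the two ends of the major axis. Hence
$$p_n(t)\asymp\frac1{\sqrt n}\Big(\frac n{\log n}\Big)^{\frac{at}{2(at+b^2)}}e^{-nI(t)}.$$
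For a disc ($a=b$), the same formula holds without the logarithm.

Finally, the Minkowski average alone does not determine the prefactor.

**Corollary 6.3** (The order of the vectors matters). *Let $\Theta=\Theta'+rB$, with $\Theta'$ compact and convex and $r>0$, and fix $0<t<t_\infty$. Consider the shift model in which one expectation set is $n\Theta$ and the others are $\{0\}$, so that $\Theta^{(n)}=\Theta$. As $n\to\infty$,*
$$p_n(t)\asymp\begin{cases}n^{-1/2}e^{-nI(t)},&\text{if }\Theta_1=n\Theta,\\ n^{d/2-1}e^{-nI(t)},&\text{if }\Theta_n=n\Theta.\end{cases}$$

*Proof.* In the first case, $\Theta^{(k)}=(n/k)\Theta'+(nr/k)B$. Applying (2.3) to $(n/k)\Theta'$ gives
$$D_t(\Theta^{(k)})-1\le\frac{(d-1)t}{t+nr/k}\le\frac{(d-1)tk}{nr}.$$
The sum in Corollary 4.2 is therefore bounded, which proves the upper bound. For the lower bound, let $\theta_1$ maximise $\langle e_1,\cdot\rangle$ on $n\Theta$, and apply Lemmas 3.1(b) and 3.4(b).

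In the second case, the upper bound follows from Corollary 4.2 and $D_t\le d$. For the lower bound, let $u$ be the direction of $T_{n-1}$, and let $\theta_n$ maximise $\langle u,\cdot\rangle$ on $n\Theta$. Then $\rho_{n\Theta}(S_n)\ge|T_{n-1}|+\langle u,Z_n\rangle$, so
$$p_n(t)\ge P(\langle e_1,Z\rangle>t)\,P\big(|T_{n-1}|>(n-1)t\big).$$
Apply Theorem 6.1(a) to the set $\{0\}$. ∎

**Remark 6.4** (Product measures). For $\Theta$ as in Corollary 6.3, any deterministic choice of $\theta_1,\dots,\theta_n\in\Theta$ produces the same $S_n$ as a strategy in the first model of that corollary. Products of shifted copies of $Z$ therefore give tails of order at most $n^{-1/2}e^{-nI(t)}$. By Theorem 5.3 and (2.5), this is polynomially smaller than the tail in the shift model with $\Theta_i=\Theta$. In particular, for large $n$ the supremum over these product measures does not make the coordinates independent under $\hat{\mathbb E}$. This is why we use the recursive construction of Section 2 in place of the product construction of [19, Lemma 6.1 and Remark 6.5].

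## 7. Discussion and open problems

Rotation invariance makes all directions equally costly, so the whole parallel surface competes and its most curved part decides the exponent. For anisotropic noise, the natural analogue replaces $\Theta+tB$ by the sum of $\Theta$ and a sublevel set of the rate function. We expect an anisotropic mean curvature to appear, but Lemma 3.2 has no direct counterpart there.

Our upper bound is uniform as $t\downarrow0$, whereas our lower bounds are for fixed $t$. The exact order in the moderate deviation range remains open. We also do not know whether the ratios in Theorem 6.1 converge, or how the best constant in Corollary 4.3 grows with $d$.
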